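# Thompson Sampling with Linear Payoffs under Fourth-Root Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequentist analysis of Thompson sampling with linear payoffs (`LinTS`) multiplies the posterior standard deviation by a factor of order $\sqrt d$, where $d$ is the dimension of the contexts. For finitely many arms this gives regret $\tilde O(d\sqrt T)$, a bound that dates from 2013. We study how much of the inflation is needed when the contexts do not react to the learner and a parameter is drawn separately for each arm, as in Kim, Kim and Paik (2021). With two arms, the critical inflation is $d^{1/4}$. `LinTS` with the ordinary ridge estimator attains regret $\tilde O(d^{3/4}\sqrt T)$ without any eigenvalue, margin or diversity condition, and no tuning improves this rate. With a sufficiently large constant number of arms, every tuning has worst-case regret $\tilde\Omega(d\sqrt T)$. The difference comes from feedback through the sampling covariance. Building that covariance from resampled contexts, selected or not, restores the $\tilde O(d^{3/4}\sqrt T)$ bound for any number of arms.

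## 1 Introduction

Contextual bandits model repeated decisions such as assigning a treatment or recommending an article. In each round the learner sees a context for every arm, plays one arm, and observes its reward. Thompson sampling is a widely used rule for this task. It perturbs the current estimate and plays the arm that looks best after the perturbation.

The analysis is difficult because the selected contexts depend on earlier rewards. This dependence biases the ridge estimator, and along a single direction the error can reach $\sqrt d$ standard errors. An optimal arm that is underestimated by this much may never be tried again. Agrawal and Goyal (2013) prevent this by using a perturbation of $v\approx\sqrt d$ standard errors. The resulting regret is about $v\sqrt{dT}=d\sqrt T$.

Kim, Kim and Paik (2021) sought to reduce $v$ for independently drawn contexts by replacing the ridge estimator with a doubly robust one. We return to their question and keep the ridge estimator.

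Our starting point is that the perturbation also limits the bias. An error of one standard error moves the selection probabilities by only about $1/v$, so the bias should be about $\sqrt d/v$ standard errors. The perturbation covers this bias once $v\approx d^{1/4}$. There is one obstacle. A small change in the selection probabilities changes the Gram matrix, which changes the later selection probabilities. We show that this feedback contracts with two arms and can amplify with many arms.

**Table 1.** Worst-case regret after tuning, up to logarithmic factors. Here $N$ is the number of arms and $N_0$ is an absolute constant.

| Algorithm | Earlier upper bound | This paper |
|---|---|---|
| `LinTS`, $N=2$ | $d\sqrt T$ | $d^{3/4}\sqrt T$, upper and lower bound |
| `LinTS`, fixed $N\ge N_0$ | $d\sqrt T$ | $d\sqrt T$, lower bound |
| Resampled Gram matrix, any $N$ | – | $d^{3/4}\sqrt T$, upper bound |

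We make four contributions.

- We improve the regret bound of two-armed `LinTS` by a factor of $d^{1/4}$, changing only its two hyperparameters. A change to the sampling covariance gives the same bound for any $N$ (Theorem 1).
- We prove lower bounds for every choice of the hyperparameters. They determine the worst-case regret of `LinTS` for two arms and for many arms (Theorem 2).
- We show that, on data collected by the algorithms of Theorem 1, the ridge estimator is accurate to $\tilde O(d^{1/4})$ standard errors at every context (Theorem 3).
- We give a method for bounding the bias of adaptive sampling. It compares the Gram matrix of the selected contexts with a weighted Gram matrix of all contexts that carries little information about the noise (Lemma 7).

Proofs omitted from the main text are in the appendices.

## 2 Related works

Agrawal and Goyal (2013) prove the bounds $\tilde O(d\sqrt{T\log N})$ and $\tilde O(d^{3/2}\sqrt T)$ for `LinTS`. Abeille and Lazaric (2017) give another proof of the latter. Hamidi and Bayati (2020) show that `LinTS` without inflation can fail for exponentially many rounds. Their device of adding small biases over independent blocks underlies our lower bounds, and the sign of such biases is explained by Nie et al. (2018). Lattimore (2023) shows that the $\sqrt d$ confidence width is necessary for general adaptive designs.

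Inflation can be dropped on smooth, strongly convex action sets (Abeille et al., 2025). Jaiswal et al. (2026) interpret inflation as posterior tempering, and Ben Yahmed et al. (2026) study the need for valid confidence sets in `LinUCB`. Yan and Zhong (2026) show that inflation asymptotically stabilizes the arm counts in multi-armed bandits. That effect is related to ours, but we need its size in terms of $d$ at a finite horizon. We know of no earlier bound below $d\sqrt T$ for `LinTS` without conditions on the geometry or distribution of the contexts.

Kim, Kim and Paik (2021) state a bound $\tilde O(\phi^{-2}\sqrt T)$ for their doubly robust algorithm, where $\phi^2\le1/d$ bounds the eigenvalues of the context covariance from below. Kim, Paik and Oh (2023) and Kim (2025) develop further estimators in this line. We adopt the per-arm sampling of the 2021 paper, and our variant is motivated by its use of resampling and unselected contexts. We use none of its theorems; its appendix reports a counterexample to a lemma invoked in its analysis.

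Other algorithms attain the minimax rate $\tilde O(\sqrt{dT})$ by splitting the data into layers (Auer, 2002; Chu et al., 2011; Li et al., 2019) or, for few arms, by inverse gap weighting (Foster and Rakhlin, 2020). Jin (2026) treats adaptively chosen contexts. Our subject is the performance of Thompson sampling with one ridge estimate computed from all the data.

Several of our tools come from adaptive data analysis: occasional corrections of a simulated state (Hardt and Rothblum, 2010), and generalization through description length or max-information (Dwork et al., 2015). A fourth-root balance between added noise and bias also appears in that field (Russo and Zou, 2016). The resampled Gram matrix uses online leverage score sampling (Cohen et al., 2016).

## 3 Estimator and algorithms

### 3.1 Settings and assumptions

At round $t\le T$, arm $i\le N$ has context $X_i(t)\in\mathbb R^d$. The learner plays $a_t$ and observes $Y(t)=X_{a_t}(t)^T\beta+\eta_t$. Define
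$$\Delta_i(t)=\max_jX_j(t)^T\beta-X_i(t)^T\beta,\qquad R(T)=\sum_{t=1}^T\Delta_{a_t}(t).$$

**Assumption 1. Boundedness.** $\|X_i(t)\|_2\le1$ for all $i,t$, and $\|\beta\|_2\le1$.

**Assumption 2. Sub-Gaussian error.** Let $\mathcal H_t$ contain all contexts and everything observed or drawn before round $t$. Then $\mathbb E[e^{s\eta_t}\mid\mathcal H_t,a_t]\le e^{s^2/2}$ for all $s\in\mathbb R$.

**Assumption 3. Exogenous contexts.** The contexts are drawn before the first round from an arbitrary joint distribution and revealed one round at a time.

Assumption 3 includes contexts drawn independently in each round. We condition on the contexts throughout and write $\mathcal X$ for the set of all of them, so $|\mathcal X|\le NT$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$ and $\|x\|_M^2=x^TMx$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Put
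$$L=C_0+\log(dNT),\qquad \varepsilon=e^{-L},$$
where $C_0$ is a sufficiently large absolute constant. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve absolute constants that do not depend on $C_0$. For matrices, $\asymp$ refers to the semidefinite order.

### 3.2 Ridge estimator

Both algorithms use
$$A_t=\lambda I+\sum_{s\le t}X_{a_s}(s)X_{a_s}(s)^T,\qquad \widehat\beta_t=A_t^{-1}\sum_{s\le t}X_{a_s}(s)Y(s).$$
With $S_t=\sum_{s\le t}X_{a_s}(s)\eta_s$, the estimation error is
$$\xi_t:=\widehat\beta_t-\beta=A_t^{-1}(S_t-\lambda\beta).$$

### 3.3 Algorithms

Algorithm 1 describes `LinTS` and its variant with a resampled Gram matrix, `RGTS`. They differ only in the matrix $B_t$ that sets the sampling covariance.

> **Algorithm 1.** Input: $v,\lambda>0$. Set $B_0=\lambda I$ and $\widehat\beta_0=0$. For $t=1,\dots,T$:
>
> 1. Observe the contexts and put $\ell_i(t)=\|X_i(t)\|^2_{B_{t-1}^{-1}}$.
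> 2. Draw $\tilde\beta_1(t),\dots,\tilde\beta_N(t)$ independently from $N(\widehat\beta_{t-1},v^2B_{t-1}^{-1})$. Play $a_t=\arg\max_iX_i(t)^T\tilde\beta_i(t)$, breaking ties uniformly.
> 3. Observe $Y(t)$ and compute $A_t$ and $\widehat\beta_t$.
> 4. `LinTS`: set $B_t=A_t$.
>
>    `RGTS`: repeat the draw in Step 2 with fresh randomness to obtain a candidate $m$, without playing it. With probability $L^3\ell_m(t)$, set $B_t=B_{t-1}+X_m(t)X_m(t)^T/(L^3\ell_m(t))$. Otherwise set $B_t=B_{t-1}$.

Since $\ell_i(t)\le1/\lambda$, `RGTS` is well defined for $\lambda\ge L^3$. Per-arm sampling has the same law as sampling one parameter for all arms in two common models: when each arm has its own block of coefficients, and when a single treatment is compared with a zero context.

## 4 Theoretical results

Section 4.1 states the regret bounds. Section 4.2 introduces the reference probabilities on which the analysis rests. Section 4.3 uses them to bound the estimation error and then the regret.

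### 4.1 An improved regret bound and its optimality

**Theorem 1.** *Suppose Assumptions 1–3 hold, and set $\lambda=\sqrt d\,L^8$ and $v=d^{1/4}L^8$. Then `LinTS` with $N=2$, and `RGTS` with any $N$, satisfy*
$$\mathbb E\,R(T)\le C\,d^{3/4}\sqrt T\,L^9 .$$

The next theorem shows that the exponent $3/4$ is optimal for `LinTS`, and that some restriction on its number of arms is necessary.

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Fix $N\ge2$, let $d$ be sufficiently large depending on $N$, and let $d^{12}\le T\le\exp(d^{1/4})$. Run `LinTS` with any $v,\lambda>0$.*

*(a) Some instance satisfying Assumptions 1–3 has $\mathbb E R(T)\ge c\,d^{3/4}\sqrt T/(\log T)^{1/4}$.*

*(b) If $N\ge N_0$, some such instance has $\mathbb E R(T)\ge c_N\,d\sqrt T/\log T$, where $c_N>0$ depends only on $N$.*

The proof also locates the critical inflation. The regret can be of order $T^{3/4}$ if $v\le c(d/\log T)^{1/4}$, or if $N\ge N_0$ and $v\le c_N\sqrt d/\log T$. Part (a) also holds when one parameter is sampled for all arms. Part (b) matches the classical upper bound, so with many arms `RGTS` improves on every tuning of `LinTS` by a factor of $d^{1/4}$, up to logarithms.

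Theorem 1 follows from an estimation error bound.

**Theorem 3.** (A fourth-root error bound for the ridge estimator.) *In the setting of Theorem 1, with probability at least $1-C/T$,*
$$|x^T(\widehat\beta_n-\beta)|\le C\,d^{1/4}L^4\,\|x\|_{A_n^{-1}}\qquad\text{for all }n\le T\text{ and }x\in\mathcal X .$$

The self-normalized bound of Abbasi-Yadkori et al. (2011) has $\sqrt d$ in place of $d^{1/4}$.

### 4.2 Reference probabilities and the Gram matrix of all contexts

For the rest of Section 4 we use the parameters of Theorem 1, and we omit the argument $t$ when it is clear. Define
$$\pi_i(t)=\mathbb P(a_t=i\mid\mathcal H_t),\qquad \pi_i^+=\pi_i+\varepsilon,\qquad W_n=\lambda I+\sum_{t\le n}\sum_i\pi_i(t)X_i(t)X_i(t)^T .$$
The increments of $A_t$ and $B_t$ both have conditional mean $W_t-W_{t-1}$. The following lemma controls their deviations. Bounds of this type are familiar in online spectral sparsification; we prove the adaptive version that we need.

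**Lemma 4.** *Let $P_1,\dots,P_T$ be adapted positive semidefinite matrices, and let $G_t=\mathbb E_tP_t$ have trace at most one. Put $W_t=\lambda I+\sum_{s\le t}G_s$ with $\lambda\ge1$. Suppose $P_t\preceq\rho W_t$ almost surely, where $\rho\le1$. With probability at least $1-1/T$, for all $t\le T$,*
$$\Big\|W_t^{-1/2}\sum_{s\le t}(P_s-G_s)\,W_t^{-1/2}\Big\|_2\le4L\sqrt\rho .$$

Apply the lemma to $A_t$ with $\rho=1/\lambda$. For `RGTS`, also apply it to $B_t$, stopped when $B_t\preceq2W_t$ first fails. Here $B_t-B_{t-1}\preceq L^{-3}B_{t-1}$, so $\rho=2L^{-3}$ is valid, and the conclusion rules out the stopping. Thus, with probability at least $1-2/T$, for all $n$,
$$\tfrac12W_n\preceq A_n,B_n\preceq2W_n,\qquad \|W_n^{-1/2}(A_n-W_n)W_n^{-1/2}\|_2\le4L/\sqrt\lambda. \tag{1}$$
On this event the quantities $\tau_t=\sum_i\pi_i\ell_i$ satisfy
$$\sum_t\tau_t\le2\sum_t\operatorname{Tr}\big(W_{t-1}^{-1}(W_t-W_{t-1})\big)\le4\log\frac{\det W_T}{\det W_0}\le4dL. \tag{2}$$

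Next we measure how the selection probabilities respond to estimation error.

**Lemma 5.** (Sensitivity of the selection probabilities.) *Let $p_i(\mu)$ be the probability that $i$ maximizes $\mu_j+s_jg_j$ over $j\le N$, where $s_j\ge0$, the $g_j$ are independent standard normals, and ties are broken uniformly. Put $\theta=L^{-3}$, and suppose $|r_j|\le\theta s_j$ for all $j$. Then $p_i(\mu+r)+\varepsilon$ and $p_i(\mu)+\varepsilon$ are within a factor of two, and*
$$\sum_i s_i^2\,\frac{(p_i(\mu+r)-p_i(\mu))^2}{p_i(\mu+r)+\varepsilon}\lesssim L^4\sum_j\big(p_j(\mu+r)+\varepsilon\big)r_j^2 .$$

We use this lemma with $\mu_i=X_i(t)^T\beta$, $r_i=X_i(t)^T\xi_{t-1}$ and $s_i=v\sqrt{\ell_i}$. Then $\pi_i=p_i(\mu+r)$. Let $\pi_i^\circ=p_i(\mu)$ be the selection probability when the estimate is replaced by $\beta$.

Let $\mathcal T$ be the first round in which $|r_i|>\theta v\sqrt{\ell_i}$ for some $i$, with $\mathcal T=T+1$ if there is none. The right side of Lemma 5 is essentially the prediction error on the selected arm, which ridge regression controls. This gives the next lemma.

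**Lemma 6.** *Let $\chi_t=\sum_i\ell_i(\pi_i-\pi_i^\circ)^2/\pi_i^+$. With probability at least $1-C/T$, $\ \sum_{t<\mathcal T}\chi_t\lesssim\sqrt d\,L$.*

The probabilities $\pi^\circ$ still depend on the noise through $B_{t-1}$. The main step of the analysis is to control that dependence.

**Lemma 7.** (Reference probabilities.) *For either algorithm in Theorem 1 there are random probabilities $\bar\pi_i(t)$ with the following property. Put*
$$V_n=\lambda I+\sum_{t\le n}\sum_i\bar\pi_i(t)X_i(t)X_i(t)^T .$$
*With probability at least $1-C/T$, the following hold for all $n<\mathcal T$.*

*(i) For $t\le n$, the numbers $\bar\pi_i+\varepsilon$ and $\pi_i^+$ are within a factor of four.*

*(ii) $\sum_{t\le n}\sum_i\ell_i(\pi_i-\bar\pi_i)^2/\pi_i^+\lesssim\lambda/L$.*

*(iii) If $F$ is spanned by $k$ of the vectors $V_n^{-1}x$, $x\in\mathcal X$, then $(u^TS_n)^2\lesssim(kL+\lambda)\|u\|_{A_n}^2$ for all $u\in F$.*

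Properties (i) and (ii) say that $V_n$ is close to $W_n$. Property (iii) would be immediate if $V_n$ were deterministic. For two-armed `LinTS`, we construct $V_n$ so that it can be described with $\tilde O(\sqrt d)$ bits. For `RGTS`, a change of measure of comparable cost lets us fix $V_n$ before the first round. The matrix $V_n$ depends on $\beta$ and appears only in the analysis.

### 4.3 Bounds for the estimation error and the cumulative regret

**Proof of Theorem 3.** Work on the events of (1) and Lemma 7. Fix $n<\mathcal T$ and drop the subscript $n$. Since $\varepsilon\sum_{t,i}X_i(t)X_i(t)^T\preceq I$, property (i) gives $V\asymp W\asymp A\asymp B$.

*Step 1: splitting $V^{-1}S$.* Let $\Pi_F$ be the orthogonal projection onto $F$ for the inner product $u^TVu'$. For the subspaces in (iii),
$$\|\Pi_FV^{-1}S\|_V^2=\sup_{u\in F\setminus\{0\}}\frac{(u^TS)^2}{\|u\|_V^2}\le C_1(kL+\lambda). \tag{3}$$
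We run orthogonal matching pursuit. Start with $F=\{0\}$, and write $\zeta=V^{-1}S-\Pi_FV^{-1}S$ for the current residual. While some $x\in\mathcal X$ has $(x^T\zeta)^2>2C_1L\|x\|_{V^{-1}}^2$, enlarge $F$ by $V^{-1}x$.

Each step raises the left side of (3) by at least $2C_1L$. After $k$ steps we therefore have $2C_1kL\le C_1(kL+\lambda)$, so $kL\le\lambda$. The procedure ends with a decomposition $V^{-1}S=\zeta+\zeta'$ in which
$$\|\zeta'\|_V^2\lesssim\lambda,\qquad (x^T\zeta)^2\lesssim L\|x\|_{V^{-1}}^2\quad\text{for all }x\in\mathcal X. \tag{4}$$
Applying (3) to the span of all the vectors $V^{-1}x$ also gives $\|\zeta\|_V^2\le\|V^{-1}S\|_V^2\lesssim dL+\lambda$.

*Step 2: decomposing the error.* Since $S=V\zeta+V\zeta'$,
$$\xi=\zeta+A^{-1}\big[V\zeta'-\lambda\beta-(A-W)\zeta-(W-V)\zeta\big]. \tag{5}$$
We show that each term in the bracket has $A^{-1}$-norm $\lesssim\sqrt\lambda$. For the first two terms this follows from (4) and Assumption 1. For the third, (1) gives the bound $CL\sqrt{(dL+\lambda)/\lambda}\lesssim\sqrt\lambda$.

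For the fourth, let $\|u\|_W=1$. By Cauchy–Schwarz,
$$\big(u^T(W-V)\zeta\big)^2\le\Big(\sum_{t\le n}\sum_i\pi_i^+(u^TX_i(t))^2\Big)\Big(\sum_{t\le n}\sum_i\frac{(\pi_i-\bar\pi_i)^2}{\pi_i^+}(X_i(t)^T\zeta)^2\Big).$$
The first factor is at most one. By (4) and $V\asymp B\succeq B_{t-1}$, we have $(X_i(t)^T\zeta)^2\lesssim L\ell_i(t)$. Property (ii) then bounds the second factor by $C\lambda$.

*Step 3: removing the stopping time.* By (4) and (5),
$$|x^T\xi_n|\lesssim\sqrt\lambda\,\|x\|_{A_n^{-1}}\qquad\text{for all }n<\mathcal T\text{ and }x\in\mathcal X .$$
If $\mathcal T\le T$, take $n=\mathcal T-1$. At round $\mathcal T$ we get $|r_i|\le C\sqrt{\lambda\ell_i}\le L\sqrt{\lambda\ell_i}=\theta v\sqrt{\ell_i}$ for every $i$, a contradiction. Hence $\mathcal T=T+1$, and the theorem follows from $\sqrt\lambda=d^{1/4}L^4$. ∎

**Proof of Theorem 1.** We use the unsaturated arms of Agrawal and Goyal (2013). Consider a round in which $|r_i|\le s_i$ for all $i$. Except with conditional probability $0.05/T$, every sampled reward is within $3\sqrt L\,s_i$ of $\mu_i$. Call this event $E$.

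Let $U=\{i:\Delta_i\le3\sqrt L\,s_i\}$, and let $j$ minimize $s_j$ over $U$. With probability at least $\Phi(-1)>0.15$, the sampled reward of the optimal arm is at least its mean. If $E$ also holds, then $a_t\in U$. Hence $s_j\le10\,\mathbb E_ts_{a_t}$.

On $E$ we have $\Delta_{a_t}=\Delta_j+\mu_j-\mu_{a_t}\le3\sqrt L(2s_j+s_{a_t})$. Therefore
$$\mathbb E_t\Delta_{a_t}\lesssim v\sqrt{L\tau_t}+1/T .$$
With probability at least $1-C/T$, both $\mathcal T=T+1$ and (2) hold. Summing over $t$ and applying Cauchy–Schwarz gives $\mathbb ER(T)\lesssim vL\sqrt{dT}$. ∎

## 5 Conclusion

With exogenous contexts, the perturbation in Thompson sampling limits the bias of the ridge estimator. For two arms this lowers the required inflation to $d^{1/4}$ and gives the tight rate $\tilde\Theta(d^{3/4}\sqrt T)$. With many arms, the sampling covariance can amplify a small dependence on the noise, and the classical rate $\tilde\Theta(d\sqrt T)$ is tight. A covariance built from resampled contexts prevents this amplification without changing the estimator.

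## A Technical lemmas

**Lemma 8.** *Let $Z_t$ be $\mathcal H_{t+1}$-measurable with $|Z_t|\le1$. With probability at least $1-1/T$, for all $n$,*
$$\sum_{t\le n}Z_t\le\sum_{t\le n}\mathbb E_t(Z_t+Z_t^2)+\log T .$$

*Proof.* Use $e^z\le1+z+z^2$ for $|z|\le1$ and Ville's inequality. ∎

**Lemma 9.** *Fix $V\succ0$ and $y\ge0$, and let $\lambda\ge1$. Under any selection rule, the following holds with probability at least $1-e^{-y}$. For all $n\le T$, all $k\ge1$, and all $u$ in the span of $k$ of the vectors $V^{-1}x$, $x\in\mathcal X$,*
$$(u^TS_n)^2\le(3kL+2y)\|u\|_{A_n}^2 .$$

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $n$,
$$\|S_n\|_{A_n^{-1}}^2\le\log(\det A_n/\det A_0)+2\log(1/\delta).$$
Apply it to the Euclidean projections of the contexts onto a fixed subspace of dimension at most $k$. For $u$ in that subspace, it bounds $(u^TS_n)^2/\|u\|_{A_n}^2$ by $k\log(1+T)+2\log(1/\delta)$. Take $\delta=e^{-y}(2NT)^{-k}$, and sum over the at most $(NT)^k$ subspaces and over $k$. ∎

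**Lemma 10.** *For all real $z$, $\ (1+|z|)\varphi(z)\le9L\,(\Phi(-|z|)+\varepsilon)$.*

*Proof.* For $|z|\le2\sqrt L$, use the Mills ratio bound $\varphi(z)\le(1+|z|)\Phi(-|z|)$. Otherwise $(1+|z|)\varphi(z)\le e^{-z^2/4}\le\varepsilon$. ∎

## B Proof of Lemma 4

Let $Y_t$ be the normalized matrix in the statement, and put $\kappa=\rho^{-1/2}$. Fix $t$ and define
$$Y=W_t^{-1/2}\sum_{s<t}(P_s-G_s)W_t^{-1/2},\qquad G=W_t^{-1/2}G_tW_t^{-1/2},\qquad X=Y_t-Y .$$
The matrices $Y$ and $G$ are $\mathcal H_t$-measurable. Moreover $\mathbb E_tX=0$, $\|X\|_2\le\rho$ and $\mathbb E_tX^2\preceq\rho G$. Hence $\mathbb E_te^{\pm\kappa X}\preceq I+G$. The Golden–Thompson inequality, $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$ for symmetric $P,Q$, gives
$$\mathbb E_t\operatorname{Tr}\cosh(\kappa Y_t)\le\operatorname{Tr}\big((I+G)\cosh(\kappa Y)\big). \tag{6}$$

We next compare $Y$ with $Y_{t-1}$. Put $H=-\log(I-G)\succeq G$. For an integer $p\ge1$, let $\psi(s)=\operatorname{Tr}[(e^{sH/2}Ye^{sH/2})^{2p}]$. The matrix $e^HY$ is similar to $Y_{t-1}$, so $\psi(1)=\operatorname{Tr}Y_{t-1}^{2p}$.

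For $P\succ0$ and $s\in[0,1]$, every unitarily invariant norm satisfies $\|P^sYP^s\|\le\|Y\|^{1-s}\|PYP\|^s$ (Bhatia, 1997, Section IX.5). Thus $\psi(s)\le(1-s)\psi(0)+s\psi(1)$, and
$$\psi(1)-\psi(0)\ge\psi'(0)=2p\operatorname{Tr}(HY^{2p})\ge\operatorname{Tr}(GY^{2p}).$$
Summing the power series of $\cosh$ shows that the right side of (6) is at most $\operatorname{Tr}\cosh(\kappa Y_{t-1})+\operatorname{Tr}G$.

Since $\operatorname{Tr}G\le\log(\det W_t/\det W_{t-1})$, we obtain $\mathbb E\operatorname{Tr}\cosh(\kappa Y_t)\le d+d\log(1+T)\le dL$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\kappa\|Y_t\|_2\le\log(2dLT^2)\le4L$ for all $t$. ∎

## C Proof of Lemma 5

We may assume that all $s_j>0$. The general case follows by giving the vanishing $s_j$ a common positive value and letting it tend to zero.

Write $p_i^+=p_i+\varepsilon$ and $f_{ij}=|\partial p_i/\partial\mu_j|$. The vector $p$ is the gradient of $\mathbb E\max_j(\mu_j+s_jg_j)$, and it is unchanged when all means are shifted equally. Its off-diagonal derivatives are nonpositive. Hence $f_{ij}=f_{ji}$ and $f_{ii}=\sum_{j\ne i}f_{ij}$. We claim that
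$$\sum_js_jf_{ij}\lesssim L^2p_i^+ . \tag{7}$$

The diagonal term is $s_if_{ii}=\mathbb E[g_i\mathbb I(i\text{ wins})]\le2\sqrt L\,p_i+\varphi(2\sqrt L)$.

For the other terms, let $z_j=(\mu_i+s_ig_i-\mu_j)/s_j$ and $P=\prod_{j\ne i}\Phi(z_j)$. Then $p_i=\mathbb EP$ and
$$\sum_{j\ne i}s_jf_{ij}=\mathbb E\Big[P\sum_{j\ne i}\frac{\varphi(z_j)}{\Phi(z_j)}\Big].$$
We have $\varphi(z)/\Phi(z)\lesssim L(-\log\Phi(z)+\varepsilon)$. For $z\ge0$ this follows from Lemma 10. For $z<0$ it follows from $\varphi(z)/\Phi(z)\le1+|z|$ and $\Phi(z)\le e^{-z^2/2}/2$. Since $N\varepsilon\le1$, the expression inside the expectation is at most $CL(P\log(1/P)+P)\lesssim L^2(P+\varepsilon)$. This proves (7).

Now move from $\mu$ to $\mu+r$ along a segment in unit time. By (7),
$$|\dot p_i|\le\sum_jf_{ij}|r_j|\lesssim\theta L^2p_i^+ .$$
Thus $p_i^+$ changes by at most a factor of two along the segment. By Cauchy–Schwarz, $\dot p_i^2\le2f_{ii}\sum_jf_{ij}r_j^2$. Using (7) twice,
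$$\sum_i\frac{s_i^2\dot p_i^2}{p_i^+}\lesssim L^2\sum_jr_j^2\sum_is_if_{ij}\lesssim L^4\sum_jp_j^+r_j^2 .$$
Integrating along the segment and applying Jensen's inequality completes the proof. ∎

## D Proof of Lemma 6

Let $r=X_{a_t}(t)^T\xi_{t-1}$ and $b_t=\|X_{a_t}(t)\|_{A_t^{-1}}^2\le1/\lambda$. From $A_t\xi_t=A_t\xi_{t-1}+X_{a_t}(t)(\eta_t-r)$ we get
$$\|\xi_t\|_{A_t}^2-\|\xi_{t-1}\|_{A_{t-1}}^2=-r^2+2r\eta_t+b_t(\eta_t-r)^2\le-\tfrac34r^2+2r\eta_t+2b_t\eta_t^2 .$$
We have $\|\xi_0\|_{A_0}^2\le\lambda$ and $\sum_tb_t\le\log(\det A_T/\det A_0)\le dL$. By Assumption 2, with probability at least $1-C/T$,
$$\max_t\eta_t^2\lesssim L,\qquad \sum_t2r\eta_t\le\tfrac14\sum_tr^2+8\log T .$$
On this event $\sum_tr^2\lesssim\lambda+dL^2$.

The variables $Z_t=L^4v^{-2}r^2\,\mathbb I(t<\mathcal T)$ lie in $[0,1]$, and the event $\{t<\mathcal T\}$ belongs to $\mathcal H_t$. Lemma 8, applied to $-Z_t/2$, gives
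$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+4\log T\lesssim L^4v^{-2}(\lambda+dL^2)+L\lesssim\sqrt d\,L .$$
Finally, Lemma 5 gives $\chi_t\lesssim\mathbb E_tZ_t+1/T$ for $t<\mathcal T$. ∎

## E Proof of Lemma 7

### E.1 `LinTS` with two arms

**Construction.** We maintain a positive definite matrix $M$, initially $\lambda I$. At round $t$, write $x_i=X_i(t)$ and $A=A_{t-1}$, and define
$$\bar\ell_i=\|x_i\|_{M^{-1}}^2,\qquad h_i=\bar\ell_i-\ell_i,\qquad D=\operatorname{Tr}(A^{-1}M)-\log\det(A^{-1}M)-d\ge0 .$$
Ratios belonging to a zero context are read as zero. If both contexts are zero, set $\bar\pi=\pi$ and skip the round.

While $|h_i|>\theta\bar\ell_i$ for some $i$, make a *correction*:
$$M\leftarrow M+\alpha\,x_ix_i^T/\bar\ell_i,\qquad\alpha=\tfrac\theta2\operatorname{sgn}(h_i).$$
This keeps $M$ positive definite and changes $D$ by
$$\alpha\ell_i/\bar\ell_i-\log(1+\alpha)\le-\alpha h_i/\bar\ell_i+\alpha^2\le-\theta^2/4 . \tag{8}$$
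The loop therefore ends, with $|h_i|\le\theta\bar\ell_i$ for both arms.

Let $\bar\pi$ be the selection probabilities for the means $x_i^T\beta$ and the standard deviations $v\bar\ell_i^{1/2}$. End the round by adding $\sum_i\bar\pi_ix_ix_i^T$ to $M$.

A correction is specified by its round, arm and sign. Since $\beta$ and the contexts are fixed, the list of corrections determines every $\bar\pi(t)$, and hence every $V_n$.

**Comparing the probabilities.** Let $t<\mathcal T$, and label the arms so that $\Delta=(x_1-x_2)^T\beta\ge0$. Then $\pi_1^\circ=\Phi(z)$ and $\bar\pi_1=\Phi(\bar z)$, where
$$\bar z=\frac{\Delta}{v\sqrt{\bar\ell_1+\bar\ell_2}},\qquad z=\frac{\bar z}{\sqrt{1-g}},\qquad g=\frac{h_1+h_2}{\bar\ell_1+\bar\ell_2}\in[-\theta,\theta].$$
By Lemma 10, $\log(\Phi(\pm z)+\varepsilon)$ is $9L$-Lipschitz as a function of $\log z$. Together with Lemma 5, this proves (i). It also gives $|\pi_i^\circ-\bar\pi_i|\lesssim L|g|\min_j\pi_j^+$.

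Put $u_t=\sum_i\pi_ih_i^2/\bar\ell_i$. Since $(\bar\ell_1+\bar\ell_2)g^2\le\sum_ih_i^2/\bar\ell_i$,
$$\sum_i\ell_i(\pi_i^\circ-\bar\pi_i)^2/\pi_i^+\lesssim L^2(u_t+1/T). \tag{9}$$

The next estimate is where two arms are essential. We have $0\le z\varphi(z)\le0.242$ for $z\ge0$. The mean value theorem in $\log z$ then gives $\pi_1^\circ-\bar\pi_1=\gamma g$ for some $\gamma\in[0,1/8]$. Also $\pi_1\ge\Phi(-\sqrt2\theta)\ge3/8$. Hence
$$\sum_i(\pi_i^\circ-\bar\pi_i)h_i=\gamma\,\frac{h_1^2-h_2^2}{\bar\ell_1+\bar\ell_2}\le\frac{h_1^2}{8\bar\ell_1}\le\frac{u_t}3 . \tag{10}$$
By Cauchy–Schwarz,
$$\sum_i(\pi_i-\pi_i^\circ)h_i\le\sqrt{\chi_t(2u_t+1/T)}\le\frac{u_t}6+C(\chi_t+1/T). \tag{11}$$

**Change of $D$ in one round.** Write $a=a_t$ and $\bar\tau=\sum_i\bar\pi_i\bar\ell_i$. By (i), $\bar\tau\lesssim\min(\tau_t+1/T,\,1/\lambda)$. Consider the updates of $A$ and $M$ at the end of the round.

- By Cauchy–Schwarz, $\|A^{-1}x_a\|_M^2\ge\ell_a^2/\bar\ell_a$. The Sherman–Morrison formula then shows that $\operatorname{Tr}(A^{-1}M)$ increases by at most $\sum_i\bar\pi_i\ell_i-\ell_a^2/(\bar\ell_a(1+\ell_a))$.
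- $\log\det A$ increases by at most $\ell_a$.
- $\log\det M$ increases by at least $\log(1+\bar\tau)\ge\bar\tau-\bar\tau^2/2$.

Since $\ell_a-\ell_a^2/\bar\ell_a=h_a-h_a^2/\bar\ell_a$, the increase of $D$ is at most
$$Z_t=h_a-\sum_i\bar\pi_ih_i-h_a^2/\bar\ell_a+2\ell_a^2+\bar\tau^2/2 .$$
Here $|Z_t|\le C(\ell_a+\bar\tau)\le1$ and $\mathbb E_t(\ell_a^2+\bar\tau^2)\lesssim\tau_t/\lambda+1/T$. By (10) and (11),
$$\mathbb E_t(Z_t+Z_t^2)\le-u_t/2+C(\chi_t+\tau_t/\lambda+1/T).$$

Let $K$ be the number of corrections in rounds $t<\mathcal T$. The potential $D$ starts at zero and stays nonnegative. Apply Lemma 8 to $Z_t\mathbb I(t<\mathcal T)$, and use (2), (8) and Lemma 6. With probability at least $1-C/T$,
$$\frac{\theta^2}4K+\frac12\sum_{t<\mathcal T}u_t\lesssim\sqrt d\,L. \tag{12}$$

**Properties (ii) and (iii).** By (9), (12) and Lemma 6, the sum in (ii) is at most $C\sqrt d\,L^3\lesssim\lambda/L$.

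By (12), $K\le K_0:=C\sqrt d\,L^7$. Every $V_n$ with $n<\mathcal T$ then belongs to a deterministic family of at most $(T+1)(4T+1)^{K_0}\le e^{C\lambda}$ matrices. Apply Lemma 9 to each member, with $y$ a sufficiently large multiple of $\lambda$. A union bound proves (iii). ∎

### E.2 `RGTS`

Take $\bar\pi=\pi^\circ$. Properties (i) and (ii) follow from Lemmas 5 and 6.

For (iii), let $o_t\in\{0,1,\dots,N\}$ be the arm added to $B_t$, with $o_t=0$ if none is added. Given $\mathcal H_t$, it is independent of $(a_t,Y(t))$ and has law
$$P_t(i)=L^3\ell_i\pi_i\qquad(i\ge1).$$
Define a measure $\mathbb Q$ by replacing this law with
$$Q_t(i)=L^3\ell_i(\pi_i^\circ+\varepsilon)\qquad(i\ge1),$$
and keeping all other conditional laws. Note that $Q_t(0)\ge1/2$.

The law $Q_t$ depends on the past only through $o_1,\dots,o_{t-1}$. Under $\mathbb Q$, the whole sequence $(o_t)$ can therefore be drawn before the first round. Conditionally on this sequence, each $V_n$ is fixed and Assumption 2 still holds. Let $E_n$ be the event that the bound of Lemma 9, with $V=V_n$, fails at time $n$. Then $\mathbb Q(E_n)\le e^{-y}$.

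We now bound the likelihood ratio $\Lambda_n=\prod_{t\le n}P_t(o_t)/Q_t(o_t)$. Put
$$\delta_t=\sum_{i\ge0}\frac{(P_t(i)-Q_t(i))^2}{Q_t(i)} .$$
By Cauchy–Schwarz and $Q_t(0)\ge1/2$, the term $i=0$ is at most the sum of the others. Hence $\delta_t\lesssim L^3(\chi_t+1/T)$ for $t<\mathcal T$.

The process $\Lambda_n/\prod_{t\le n}(1+\delta_t)$ is a $\mathbb P$-martingale with mean one. By Ville's inequality and Lemma 6, with probability at least $1-C/T$,
$$\log\Lambda_n\le C\sqrt d\,L^4\le\lambda\qquad\text{for all }n<\mathcal T .$$
Finally, $\mathbb P(E_n\cap\{\Lambda_n\le e^\lambda\})\le e^{\lambda-y}$. Taking $y=2\lambda$ and summing over $n$ proves (iii). ∎

## F Proof of Theorem 2

All instances have deterministic contexts. Rewards are noiseless except where stated, as Assumption 2 permits. Let $e_1,\dots,e_d$ be the standard basis, and put $n=\lfloor\sqrt T\rfloor\ge d^6$. We use two kinds of rounds.

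- To *force* $x$, give every arm the context $x$. Forcing multiples of $e_j$ adds any prescribed amount $P$ to $A_{jj}$ in $\lceil P\rceil$ rounds.
- To *offer* $x$, give one arm the context $x$ and the others the zero context. Then $x$ is played with probability $\Phi(z(x))$, where $z(x)=x^T\widehat\beta/(v\|x\|_{A^{-1}})$.

Call a fixed vector $x$ with $x^T\beta>0$ *hidden* if, after a prescribed number of rounds not exceeding $T/2$, we have $z(x)\le-2\sqrt{\log T}$ with probability at least $1/2$. A declined offer leaves the state unchanged, and $\Phi(-2\sqrt{\log T})\le T^{-2}$. Offering a hidden $x$ in all remaining rounds therefore gives $\mathbb ER(T)\ge Tx^T\beta/8$.

Section F.1 shows that regret of order $\min(v\sqrt{dT},T/\sqrt d)$ occurs for every $v$ and $\lambda$. Sections F.2–F.4 show that regret of order $T^{3/4}\ge d\sqrt T$ occurs if $v\le c(d/\log T)^{1/4}$, or if $N\ge N_0$ and $v\le c_N\sqrt d/\log T$. Together these facts prove the theorem.

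### F.1 The cost of inflation

Put $\Delta=\min(v\sqrt{d/T},d^{-1/2})$ and $\beta=-\Delta\sum_je_j$. Offer each $e_j$ for $\lfloor T/d\rfloor$ rounds. After $k\le T/d$ plays of $e_j$,
$$z(e_j)=-\frac{\Delta k}{v\sqrt{\lambda+k}}\ge-1 .$$
Hence $\mathbb ER(T)\ge cT\Delta$.

### F.2 Large regularization

Suppose $\lambda>T^{1/4}$ and $v\le\sqrt d$. Take $\beta=(e_1+e_2)/2$.

If $v\sqrt\lambda\ge T^{3/4}$, offer $-e_1$ for $\lfloor T^{3/4}\rfloor$ rounds. Then $z(-e_1)\ge-1$ throughout, and the expected regret is at least $cT^{3/4}$.

Otherwise, force $e_2$ for $k=\lfloor T/2\rfloor$ rounds and put $x=e_1/2-e_2/4$. Then $x^T\beta=1/8$, while
$$z(x)\le-\frac{k\sqrt\lambda}{8v(\lambda+k)}\le-\frac1{16}\min\Big(\frac{\sqrt\lambda}v,\frac k{v\sqrt\lambda}\Big)\le-cT^{1/12}.$$
So $x$ is hidden. From now on, assume $\lambda\le T^{1/4}$.

### F.3 Inflation below $d^{1/4}$

Take $\beta=e_d$ and force $e_d$ once. For each $j<d$, force $e_j$ for $n$ rounds with independent standard normal noise, and denote the sum of this noise by $\sqrt n\,G_j$. Then offer $e_j$ for $n$ noiseless rounds, and let $K_j$ be the number of plays. The variables
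$$\sqrt n\,\widehat\beta_j=\frac{nG_j}{\lambda+n+K_j}$$
are independent and bounded in absolute value by $|G_j|$.

For $g>0$, put $\delta(g)=\Phi(g/(2v))-1/2$. During the offers, $A_{jj}\le3n$. Each offer is therefore accepted with probability at least $1/2+\delta(g)$ when $G_j=g$, and at most $1/2-\delta(g)$ when $G_j=-g$.

Couple these two cases using common uniform variables. The resulting counts satisfy $K^+\ge K^-$ and $\mathbb E(K^+-K^-)\ge2n\delta(g)$. By the symmetry of $G_j$,
$$\mathbb E\sqrt n\,\widehat\beta_j\le-\tfrac19\,\mathbb E\big[|G_j|\,\delta(|G_j|)\big]\le-\frac c{1+v}.$$

Put
$$x=\frac1{2\sqrt{d-1}}\sum_{j<d}e_j+n^{-1/2}e_d .$$
Then $x^T\beta=n^{-1/2}$ and $\|x\|_{A^{-1}}\le2n^{-1/2}$. By Chebyshev's inequality, $\sqrt n\,x^T\widehat\beta\le2-c\sqrt d/(1+v)$ with probability at least $3/4$. Thus $x$ is hidden when $v\le c(d/\log T)^{1/4}$, and the expected regret is at least $cT^{3/4}$.

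Sections F.1–F.3 use only forced rounds and offers. They therefore apply unchanged when one parameter is sampled for all arms.

### F.4 Inflation below $\sqrt d$ with many arms

Section F.3 covers $v\le d^{1/8}$, so assume $d^{1/8}\le v\le\sqrt d$. We amplify the dependence of the design on the noise from order $1/v$ to constant order. Below, $O(\cdot)$ and $o(1)$ refer to $d\to\infty$ with $N$ fixed.

Let $Z$ be the maximum of $N-1$ independent standard normals, and put
$$\alpha=\mathbb EZ,\qquad\omega=\alpha^{-1/2},\qquad b=\frac{\omega\alpha}{\sqrt2\,(1-\omega)} .$$
We have $\operatorname{Var}Z\le1$, and $\omega\to0$ as $N\to\infty$. We choose $N_0$ so that $\omega$ is sufficiently small. Set $\beta_j=bv/\sqrt n$ for $j<d$ and $\beta_d=1/2$. For large $d$, $\|\beta\|_2\le1$.

**One stage.** A *stage* $i\to j$ consists of $n$ noiseless rounds in which one arm has context $e_j$ and the other $N-1$ arms have context $\omega e_i$. The matrix $A$ stays diagonal. Write $S^{(i)}$ for the $i$th coordinate of $S$, and describe the state at the start of the stage by
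$$A_{ii}=ny,\qquad A_{jj}=nw,\qquad \mu=\frac{S^{(i)}-\lambda\beta_i}{v\sqrt n},\qquad \nu=\frac{S^{(j)}-\lambda\beta_j}{v\sqrt n}.$$
We consider $y,w\in[1,3]$ and $|\mu|,|\nu|\le1$.

Suppose $e_j$ has been played $nk$ times in the first $ns$ rounds. Put $w'=w+k$ and $y'=y+\omega^2(s-k)$. The probability of playing $e_j$ next is $F=\mathbb E\,\Phi(\Theta)$, where
$$\Theta=\sqrt{w'}\Big(\frac{\omega\alpha}{\sqrt2}-\frac{\omega Z}{\sqrt{y'}}+\frac\nu{w'}-\frac{\omega\mu}{y'}\Big).$$

Let $K(y,w,\mu,\nu)\in[0,1]$ be the value at $s=1$ of the solution of $dk/ds=F$ with $k(0)=0$. The function $F$ is smooth, so $K$ is smooth. Doob's and Gronwall's inequalities show that the final fraction of plays $k$ satisfies $\mathbb E|k-K|=O(n^{-1/2})$. Consequently, given the starting state,
$$\mathbb P(|k-K|>d^{-2})=O(1/d). \tag{13}$$

The derivative of $K$ in a parameter is
$$\partial K=\int_0^1\exp\Big(\int_s^1\partial_kF\Big)\,\partial F\,ds. \tag{14}$$
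Since $\partial_\mu F<0$, compactness gives $\partial_\mu K\le-c_N$.

**A stage amplifies.** We claim that, for $y,w\in[1,3]$,
$$\operatorname{sgn}(y-2)\,\big(K(y,w,0,0)-K(2,w,0,0)\big)\ge2\min(|y-2|,\omega). \tag{15}$$
At $\mu=\nu=0$,
$$\partial_yF=\frac{\omega\sqrt{w'}}{2y'^{3/2}}\,\mathbb E[Z\varphi(\Theta)],\qquad \partial_kF=\frac{\mathbb E[\Theta\varphi(\Theta)]}{2w'}-\omega^2\partial_yF .$$
Thus $|\partial_yF|\le2/\omega$ and $|\partial_kF|\le1$.

Suppose $|y-2|\le\omega$, so that $|y'-2|\le2\omega$. The event $|Z-\alpha|\le2$ has probability at least $3/4$, and $|\Theta|\le3$ on it. The event $Z<0$ contributes at least $-1$ to $\mathbb E[Z\varphi(\Theta)]$. Hence $\partial_yF\ge c/\omega$. By (14), $\partial_yK\ge c/(e\omega)\ge3$.

Now suppose $y>2+\omega$. The variable $\Theta$ is nondecreasing in $y$ when $Z\ge0$, and $\mathbb P(Z<0)=2^{1-N}$. So $F$ at $y$ is at least $F$ at $2+\omega$, minus $2^{1-N}$. Comparing the two differential equations gives
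$$K(y,w,0,0)\ge K(2+\omega,w,0,0)-e2^{1-N}\ge K(2,w,0,0)+2\omega .$$
The case $y<2-\omega$ is symmetric. This proves (15).

**One block.** Put $J=\lceil3\log d\rceil$ and $K_*=K(2,1,0,0)$. A block consists of $J+2$ of the first $d-1$ coordinates, which we label $0,\dots,J+1$. Its schedule is as follows.

1. Force $e_0$ for $n$ rounds with independent standard normal noise, whose sum is $\sqrt n\,G$. Use noiseless forced rounds to raise $A_{00}$ to $2n$ and the other diagonal entries of the block to $n$.
2. For $j=1,\dots,J+1$, run the stage $j-1\to j$, and let $k_j$ be its fraction of plays of $e_j$. Then add $n(1-K_*)$ to $A_{jj}$ by forced rounds. This leaves $A_{jj}=ny_j$, where $y_j=2+k_j-K_*\in[1,3]$.
3. Run the stage $J+1\to0$. Let $nY$ be the final value of $A_{00}$, so that $Y\in[2,4]$.

By (13), with probability $1-o(1)$, we have $d^{-1/4}\le|G|\le\sqrt v$ and every stage ends within $d^{-2}$ of its value of $K$. Work on this event, and put $\sigma=-\operatorname{sgn}G$. The parameter $\mu$ or $\nu$ equals $G/v+O(d^{-3})$ for coordinate $0$, and is $O(d^{-3})$ for the other coordinates.

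Since $\partial_\mu K\le-c_N$, the first stage gives
$$\sigma(y_1-2)\ge c_Nd^{-3/4}-O(d^{-2})\ge1/d .$$
By (15) and induction, the following stages give
$$\sigma(y_{j+1}-2)\ge2\min\big(\sigma(y_j-2),\omega\big)-O(d^{-2})\ge\tfrac32\min\big(\sigma(y_j-2),\omega\big).$$
As $(3/2)^J\ge d$, we obtain $\sigma(y_{J+1}-2)\ge\omega$.

The last stage starts with $\mu,\nu=o(1)$ and $w=w_*+o(1)$, where $w_*=2+\omega^2(1-K_*)$. Put $Y_*=w_*+K(2,w_*,0,0)$. By (15), $\sigma(Y-Y_*)\ge\omega$. Taking expectations, and using $\mathbb EG=0$,
$$\mathbb E\frac GY=\mathbb E\frac{G(Y_*-Y)}{YY_*}\ge\frac{\omega\,\mathbb E|G|}{16}-o(1).$$
For coordinate $0$, the scaled error $\sqrt n(\widehat\beta_0-\beta_0)$ equals $G/Y+o(1)$. It therefore has mean at least $c_N$ and variance at most $2$.

**Combining the blocks.** Run $q=\lfloor(d-1)/(J+2)\rfloor$ disjoint blocks, and force $e_d$ for $n$ rounds. This takes $O(nd)$ rounds, which is at most $T/2$. The blocks are independent. Let $I$ be the set of their coordinates labelled $0$, and put
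$$x=-\frac1{2\sqrt q}\sum_{j\in I}e_j+\frac{\sqrt q\,bv+2}{\sqrt n}\,e_d .$$
For large $d$, we have $\|x\|_2\le1$, $x^T\beta=n^{-1/2}$ and $\|x\|_{A^{-1}}\le n^{-1/2}$. Also $\widehat\beta_d\le\beta_d$.

By Chebyshev's inequality, $\sqrt n\,x^T\widehat\beta\le2-c_N\sqrt q/2$ with probability at least $1/2$. Since $q\ge cd/\log T$, the vector $x$ is hidden when $v\le c_N\sqrt d/\log T$, after decreasing $c_N$. The expected regret is then at least $cT^{3/4}$. ∎

## G Limitations

1. Theorem 1 concerns per-arm sampling. We do not prove it for a single shared sample, except in the models of Section 3.3 where the two samplers agree.
2. The rate of `LinTS` for $2<N<N_0$ remains open.
3. We have not optimized constants or powers of $L$. The results concern the dependence on dimension, and we make no claim about the practical performance of the stated tuning.
4. The lower bounds use contexts and noise variances that change over time. They do not exclude better rates under stationarity, eigenvalue or diversity assumptions.
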